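# OPTIMAL CONTROL OF THE MINIMAL SOLUTION OF $-\Delta y=y^p+u$ WITHOUT SMALLNESS OF THE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We derive necessary optimality conditions for state-constrained control of the minimal positive solution of $-\Delta y=y^p+u$, $0\le u\le r$, for arbitrary $p>1$ and $r>0$. The linearized operator may be degenerate, and the optimal state may be unbounded. We assume that the constraint set has finite codimension, that the control cost is locally Lipschitz in $L^2$, and that the state cost and the constraint are directionally differentiable in the energy space of the linearization. For the critical Sobolev exponent this space is $H_0^1$. One case is excluded, that of a degenerate optimal control identically equal to $r$, and there the conclusion can fail. The optimality system contains two terms that are absent for small controls, and examples show that both are needed.

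**Key words and phrases:** Minimal positive solution, extremal solution, critical and supercritical exponent, state constraint, finite codimensionality.

## 1 INTRODUCTION

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a smooth bounded domain and let $p>1$. The controlled system is

$$-\Delta y=y^p+u\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0. \tag{1.1}$$

A solution is a nonnegative $y\in H_0^1\cap L^p$ that satisfies (1.1) in distributions. Let $\mathcal D$ be the set of nonnegative $u\in L^\infty$ for which a solution exists. Each $u\in\mathcal D$ has a minimal solution $y(u)$, which we take as the state. For $r>0$ put

$$U=\{u\in L^\infty:0\le u\le r\},\qquad \Sigma=\{y(u):u\in U\cap\mathcal D\}.$$

The cost is $J(y,u)=G(y)+H(u)$, with $G:\Sigma\to(-\infty,\infty]$ and $H:L^2\to(-\infty,\infty]$. On the state constraint we assume:

**(H$_Q$)** $Y$ is a Banach space and $F:\Sigma\to Y$ is continuous for the $H_0^1$ topology. The set $Q\subset Y$ is closed and convex, and $Q+K$ has an interior point for some compact $K\subset Y$.

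The last condition holds, for instance, if $\dim Y<\infty$ or $Q$ has an interior point. The problem is

$$\textbf{(P)}\qquad \text{minimize } J(y(u),u)\ \text{ over } u\in U\cap\mathcal D \text{ with } F(y(u))\in Q .$$

G. Wang [1, Theorem 4.1] obtained necessary conditions for (P) when $p=\frac{N+2}{N-2}$ and $r$ is small; see also [2]. He assumed that $G$ and $H$ are convex on $L^2$ with locally bounded subdifferentials, that $F$ is $C^1$ on $H_0^1$, that $Y^*$ is strictly convex, and a finite codimensionality condition in the sense of [3]. Smallness of $r$ makes the linearized operator $L=-\Delta-p\,y^{p-1}$ coercive.

Ill-posed elliptic equations have also been treated by minimizing over *all* pairs that satisfy the equation [4–8]. For the exponential nonlinearity, Casas, Kavian and Puel [6] derive an optimality system under extra regularity of the optimal pair. Recently Vexler [9] obtained normal conditions with a noninvertible linearization. He assumes $N\le3$, a one-sided bound on the derivative of the nonlinearity that makes the states bounded, and an inactive set of positive measure. These results do not cover (P), where minimality of the state is itself a constraint. Example 5.1 shows that the usual adjoint equation is then false.

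We remove the restrictions on $r$ and $p$, and we assume no regularity of the optimal state. Two difficulties arise on the boundary of $\mathcal D$. First, $L$ may have a ground state $\phi$. Second, the state may be unbounded, unless

$$N<6+\frac4{p-1}+4\sqrt{\frac p{p-1}} . \tag{1.2}$$

This is the Joseph–Lundgren range [11]. It contains the critical exponent, and every $p$ if $N\le10$. At an unbounded state the implicit function theorem can fail even when $L$ is coercive [12].

Theorem 4.1 deals with both difficulties, under (H$_Q$) and a differentiability hypothesis (H$_J$). It excludes only the case in which $u^*\equiv r$ and $L$ is degenerate. The adjoint equation acquires a term $-\mu\,p(p-1)y^{p-2}\phi^2$ with $\mu\ge0$, as a formal Lagrange rule for the constraint $L\ge0$ suggests. At an unbounded state the adjoint state may also have a singular part, which has a sign when $L$ is nondegenerate. The nontriviality condition is the same as in [1], and the multipliers are normal if there is no state constraint.

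Under (1.2) the hypotheses of [1] imply ours. For an unbounded state, (H$_J$) may be stronger than differentiability in $H_0^1$, and we do not know whether it can be weakened to that. It always holds for integral functionals of natural growth.

The main step, Lemma 4.2, constructs admissible variations by a saturated feedback that keeps the state below a stable barrier.

## 2 THE MINIMAL POSITIVE SOLUTION

Let $f(s)=(s^+)^p$, $\delta(x)=\operatorname{dist}(x,\partial\Omega)$ and $\mathcal T=\{\eta\in H_0^1:\Delta\eta\in L^\infty\}\subset C^1(\bar\Omega)$. Let $e\in\mathcal T$ solve $-\Delta e=1$. Since the right side of (1.1) is nonnegative, every $H_0^1$ function is an admissible test function in it. A solution is *stable* if $\int f'(y)\xi^2\le\int|\nabla\xi|^2$ for all $\xi\in H_0^1$.

The first theorem adapts classical arguments [10, 12] to (1.1).

**Theorem 2.1** *Let $s_p=3p-1+2\sqrt{p(p-1)}$.*

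(i) *If $0\le u\in L^\infty$ and (1.1) has a nonnegative supersolution in $H_0^1\cap L^p$, then $u\in\mathcal D$. There is a solution $y(u)$ below all such supersolutions, and it is the only stable solution.*

(ii) *$\Sigma$ is bounded in $H^2$ and in $L^s$ for every $s<s_p$. Under (1.2) it is bounded in $L^\infty$.*

(iii) *If $u_n\in U\cap\mathcal D$ and $u_n\rightharpoonup u$ in $L^2$, then $u\in U\cap\mathcal D$ and $y(u_n)\to y(u)$ in $H_0^1$.*

**Proof:** (i) Put $y_0=0$ and $-\Delta y_{n+1}=y_n^p+u$. These bounded functions increase, stay below any supersolution $\bar y$, and satisfy $\|\nabla y_n\|_2\le\|\nabla\bar y\|_2$. Their limit $y$ is the minimal solution.

If $u\equiv0$, then $y=0$ is stable. Otherwise $y-y_n>0$ and
$$-\Delta(y-y_n)=y^p-y_{n-1}^p\ge f'(y_{n-1})(y-y_n).$$
Testing with the first eigenfunction of $-\Delta-f'(y_{n-1})$ shows that this operator is nonnegative. Letting $n\to\infty$ gives stability.

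If $\tilde y$ is a stable solution and $\xi=\tilde y-y\ge0$, then
$$\int|\nabla\xi|^2=\int(\tilde y^p-y^p)\xi\le\int f'(\tilde y)\xi^2\le\int|\nabla\xi|^2 .$$
Strict convexity gives $\xi=0$.

(ii) Let $1\le\nu<p+\sqrt{p(p-1)}$, so that $\kappa=\nu^2/(2\nu-1)\in[1,p)$. Let $y_M=\min\{y,M\}$. Use $yy_M^{\nu-1}$ in the stability inequality and $yy_M^{2\nu-2}$ in (1.1). This gives
$$(p-\kappa)\int y^{p+1}y_M^{2\nu-2}\le\kappa r\int y\,y_M^{2\nu-2}.$$
The part of the right side where $y$ is large is absorbed by the left side, so $y$ is bounded in $L^{p+2\nu-1}$. Since $s_p>2p$, the $H^2$ bound follows. Condition (1.2) means $s_p/(p-1)>N/2$. In that case the linear theory for $-\Delta y=y^{p-1}y+u$ gives the $L^\infty$ bound.

(iii) By (ii), a subsequence of $y(u_n)$ converges in $H_0^1\cap L^{2p}$. The limit is a stable solution for $u$, so it equals $y(u)$. ∎

By (iii), (P) has a solution if it has an admissible pair, (H$_Q$) holds, $G$ is lower semicontinuous on $\Sigma$, and $H$ is convex and lower semicontinuous.

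Let $r^*$ be the supremum of the constants in $\mathcal D$. It is positive, because $2ce$ is a supersolution for a small constant $c$. It is finite, because $y(c)\ge ce$ is stable. By (iii), $r^*\in\mathcal D$.

From now on fix $u^*\in U\cap\mathcal D$, and write
$$y^*=y(u^*),\quad V=f'(y^*),\quad L=-\Delta-V,\quad w=1+(y^*)^p,$$
$$a(\xi,\eta)=\int(\nabla\xi\cdot\nabla\eta-V\xi\eta),\qquad a(\xi)=a(\xi,\xi).$$
By stability, $0\le a(\xi)\le\|\nabla\xi\|_2^2$. Let $W\subset L^2$ be the Banach space with norm $\|k\|_W=\|k/w\|_\infty$. Then $L\mathcal T\subset W$ and
$$Ly^*=u^*-(p-1)(y^*)^p\in W. \tag{2.1}$$

The *energy space* $E$ is the completion of $H_0^1$ in the norm $\|\xi\|_E=a(\xi)^{1/2}+\|\xi\|_1$. Similar spaces are used for Hardy potentials in [14]. Part (ii) of the next lemma is a version of the ground state alternative [13].

**Lemma 2.1** (i) *$E$ embeds continuously in $L^1(w\,dx)$ and compactly in $L^1$, and it is isomorphic to a Hilbert space. If $\xi\in E$, then $|\xi|\in E$, $a(|\xi|)\le a(\xi)$ and $a(\xi,\xi^-)\le-a(\xi^-)$.*

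(ii) *The space $\mathcal N=\{\xi\in E:a(\xi)=0\}$ is either $\{0\}$ or is spanned by a function $\phi>0$. On a closed complement of $\mathcal N$, $a^{1/2}$ is an equivalent norm.*

(iii) *If $y^*$ is bounded, then $E=H_0^1$. If $r<r^*$, then $E=H_0^1$ and $\mathcal N=\{0\}$.*

**Proof:** Let $\xi\in H_0^1$. By (2.1) and the Cauchy–Schwarz inequality for $a$,
$$(p-1)\int(y^*)^p|\xi|=\int u^*|\xi|-a(y^*,|\xi|)\le C\|\xi\|_E .$$
So there is a bounded map $E\to L^1(w\,dx)$, and $a(\xi,\eta)=\int\xi L\eta$ for $\xi\in E$ and $\eta\in\mathcal T$. Since $\mathcal T$ is dense in $E$, the map is injective.

For $\xi\in H_0^1$ we have $\xi=(-\Delta)^{-1}(L\xi+V\xi)$, with $\|L\xi\|_{H^{-1}}\le a(\xi)^{1/2}$ and $\|V\xi\|_1\le C\|\xi\|_E$. The operator $(-\Delta)^{-1}$ is compact from $H^{-1}$ and from $L^1$ into $L^1$. Hence $E\to L^1$ is compact, and so $\dim\mathcal N<\infty$.

A sequence with $\|\xi_n\|_1=1$ and $a(\xi_n)\to0$ has a subsequence converging in $E$ to a nonzero element of $\mathcal N$. Thus $a^{1/2}$ is an equivalent norm on a closed complement of $\mathcal N$, and $E$ is isomorphic to a Hilbert space.

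Approximation by $H_0^1$ functions and weak compactness give $|\xi|\in E$ and $a(|\xi|)\le a(\xi)$. This says that $a(\xi^+,\xi^-)\le0$, which proves (i).

If $\xi\in\mathcal N$, then $\xi^\pm\in\mathcal N$, so $-\Delta\xi^\pm=V\xi^\pm\ge0$. By the strong maximum principle, every nonzero element of $\mathcal N$ has a strict sign. Hence $\dim\mathcal N\le1$.

If $y^*$ is bounded, then $\|\nabla\xi\|_2^2\le a(\xi)+C\|\xi\|_2^2$, and interpolation gives $E=H_0^1$. If $\vartheta=r/r^*<1$, then $\vartheta y(r^*)$ is a supersolution for $u^*$. So $y^*\le\vartheta y(r^*)$ and $a(\xi)\ge(1-\vartheta^{p-1})\|\nabla\xi\|_2^2$. ∎

We call $u^*$ *degenerate* if $\mathcal N\neq\{0\}$. This forces $u^*\not\equiv0$ and $r\ge r^*$.

For $z\in E$ and $k\in W$, density shows that $Lz=k$ holds in distributions if and only if $a(z,\xi)=\int k\xi$ for all $\xi\in E$. In the degenerate case it follows that $\int\phi Lz=0$ whenever $z\in E$ and $Lz\in W$.

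**Lemma 2.2** *Let $m\in W$, $m>0$. In the degenerate case assume $\int(r-m)\phi\ge c_0>0$. Then there are $d\in E$ and $v\in U$ with $d>0$ a.e. and $Ld+v=m$. The norm $\|d\|_E$ is bounded in terms of $c_0$ and an upper bound for $\|m\|_W$.*

**Proof:** Let $j(s)=\sqrt{1+s^2}-1$ and $I(d)=\frac12a(d)+\int(rj(d)-md)$. Write $d=d'+s\phi$, with $d'$ in the complement of $\mathcal N$; the second term is absent in the nondegenerate case. Then
$$I(d)\ge\tfrac12a(d')+\int(r-m)|d|-r|\Omega|\ge\tfrac12a(d')+c_0|s|-Ca(d')^{1/2}-r|\Omega| .$$
So the continuous convex functional $I$ has a minimizer, and $I(d)\le I(0)=0$ gives the bound. Since $I(|d|)\le I(d)$, we may take $d\ge0$.

The Euler equation is $Ld+v=m$ with $v=rj'(d)\in U$. Since $j'(d)\le d$, we have $-\Delta d+rd\ge m>0$. Hence $d>0$ a.e. ∎

If $u^*\not\equiv0$, Hopf's lemma gives $y^*\ge c\delta$. Then $|b|\le Cy^*$ for each $b\in\mathcal T+\mathbb Ry^*$. For such $b$ define
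$$\ell(b)=p(p-1)\int(y^*)^{p-2}\phi^2\,b\qquad\text{if $u^*$ is degenerate and }\phi\in H_0^1. \tag{2.2}$$
The integral converges because $\int V\phi^2<\infty$. In all other cases put $\ell=0$.

Let $\mathcal S$ be the convex cone of functions $b=\eta-\sigma y^*$ with $\eta\in\mathcal T$ and $\sigma>0$, subject in case (2.2) to $\ell(b)<0$. Put
$$R(\xi)=f(y^*+\xi)-f(y^*)-V\xi\ge0 .$$

**Lemma 2.3** *Let $b$ range over the convex hull of a finite subset of $\mathcal S$, and let $\bar y=y^*+tb$. There is $c>0$ such that, for small $t>0$ and uniformly in $b$,*
$$\bar y\le2y^*+1,\qquad \|R(tb)\|_W=o(t),\qquad \int f'(\bar y)\xi^2\le(1-ct)\int|\nabla\xi|^2\quad(\xi\in H_0^1). \tag{2.3}$$

**Proof:** If $u^*\equiv0$, then $y^*=0$ and $b$ is uniformly bounded, so (2.3) is clear. Otherwise $|b|\le Cy^*$, and Taylor's formula gives
$$R(tb)\le Ct^2(y^*)^p,\qquad f'(\bar y)\le V+t(p-1)V\,b/y^*+Ct^2V .$$
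It therefore suffices to show that, for some $c>0$ and all small $t$,
$$a(\xi)-t(p-1)\int V\frac b{y^*}\xi^2\ge2ct\int|\nabla\xi|^2 .$$
This inequality is affine in $b$, so we may consider a single $b=\eta-\sigma y^*$.

If it fails, there are $\xi_n\rightharpoonup\xi$ in $H_0^1$ with
$$\|\nabla\xi_n\|_2=1,\qquad a(\xi_n)\to0,\qquad \liminf\int V\frac b{y^*}\xi_n^2\ge0 .$$
Then $a(\xi)=0$ and $\int V\xi_n^2\to1$. On $\{y^*\le M\}$ the function $V\eta/y^*$ is bounded, so Rellich's theorem applies there. The set $\{y^*>M\}$ contributes at most $\|\eta\|_\infty/M$ to $\int V(|\eta|/y^*)\xi_n^2$. Hence
$$\lim\int V\frac b{y^*}\xi_n^2=\int V\frac\eta{y^*}\xi^2-\sigma=\int V\frac b{y^*}\xi^2-\sigma\Big(1-\int V\xi^2\Big),$$
where $\int V\xi^2\le1$.

If $\xi=0$, this limit is $-\sigma<0$. If $\xi\ne0$, then $\xi$ is a multiple of $\phi$, we are in case (2.2), and the limit is negative because $\ell(b)<0$. Both cases give a contradiction. ∎

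## 3 FINITE CODIMENSIONALITY

A set $S\subset Y$ is *finite codimensional* [3] if $\overline{\rm co}\,S$ has nonempty interior in a closed affine subspace of finite codimension. For recent criteria see [15], and for the condition in (H$_Q$) see [16].

**Lemma 3.1** *Let $Q$ be closed and convex, and let $K_1\subset Y$ be relatively compact. If $K_1-Q$ is finite codimensional, then $Q+K$ has an interior point for some compact $K$.*

**Proof:** The set $K_2=\overline{\rm co}\,K_1$ is compact and $\overline{\rm co}(K_1-Q)\subset K_2-Q$. Let $B$ be the closed unit ball of a finite-dimensional complement of the subspace. Then $K_2+B-Q$ has an interior point. Take $K=-(K_2+B)$. ∎

In [1] it is assumed that $F'(y^*)R^+-Q$ is finite codimensional, where $R^+$ is a set of solutions of the linearized equation that is bounded in $H^2$. That assumption therefore implies the condition on $Q$ in (H$_Q$).

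The next lemma follows the fixed point approach to multiplier rules of Halkin [17]. We write $\Theta$ for the standard simplex in $\mathbb R^n$.

**Lemma 3.2** *Let $Q_0\subset Y$ be closed and convex, with $0\in Q_0$, and let $Q_0+K$ have an interior point for some compact $K$. For every nonempty $\mathcal M\subset\mathbb R\times Y$, one of the following holds.*

(a) *There is $(\lambda_0,q)\ne0$ in $[0,\infty)\times Y^*$ such that $\langle q,\gamma\rangle\le\lambda_0s+\langle q,x\rangle$ for all $\gamma\in Q_0$ and $(s,x)\in\mathcal M$.*

(b) *There are $(s_1,x_1),\dots,(s_n,x_n)\in\mathcal M$ and $\varepsilon>0$ with the following property. For every continuous $\rho:\Theta\to Y$ with $\|\rho\|\le\varepsilon$, some $\theta\in\Theta$ satisfies*
$$\sum\theta_is_i\le-\varepsilon,\qquad\sum\theta_ix_i+\rho(\theta)\in Q_0 .$$

**Proof:** Give $\mathbb R\times Y$ the maximum norm. Let $\mathcal C=(-\infty,0]\times Q_0$, with support function $h\ge0$. For some compact $K_0$, the set $\mathcal C+K_0$ contains a ball about $0$ of radius $c>0$. Hence
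$$c\|\Lambda\|\le h(\Lambda)+\max_{K_0}\Lambda\qquad(\Lambda\in\mathbb R\times Y^*). \tag{3.1}$$

Suppose that (a) fails. Then only $\Lambda=0$ satisfies $h(\Lambda)\le\inf_{\mathcal M}\Lambda$. We claim that there are a finite set $P\subset\mathcal M$ and $\varepsilon>0$ with
$$h(\Lambda)-\min_P\Lambda\ge\varepsilon\|\Lambda\|\quad\text{for all }\Lambda .$$
Otherwise we obtain a net of unit functionals, indexed by $(P,\varepsilon)$, that violate this inequality. Pass to a weak-star convergent subnet. Its limit satisfies $h(\Lambda)\le\inf_{\mathcal M}\Lambda$, so it is $0$. Along the subnet both terms on the right of (3.1) then tend to $0$, which is impossible.

By the claim, the closed convex set $\mathcal C-{\rm co}\,P$ contains the closed ball of radius $\varepsilon$. Write $P=\{(s_i,x_i)\}$. The map
$$\theta\mapsto\Big\{\theta'\in\Theta:\sum\theta_i'(s_i,x_i)+(\varepsilon,\rho(\theta))\in\mathcal C\Big\}$$
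has nonempty convex values and a closed graph. Kakutani's fixed point theorem gives (b). ∎

## 4 NECESSARY CONDITION FOR OPTIMALITY

Let $(y^*,u^*)$ be an optimal pair with finite cost. Local optimality with respect to the $L^\infty$ norm of the control is enough. Our differentiability hypothesis is the following.

**(H$_J$)** $H$ is Lipschitz near $u^*$ in $L^2$. There are a continuous sublinear $G^\circ:E\to\mathbb R$ and a bounded linear $F':E\to Y$ such that
$$\limsup\frac{G(y_n)-G(y^*)}{t_n}\le G^\circ(z),\qquad\frac{F(y_n)-F(y^*)}{t_n}\to F'z$$
whenever $t_n\downarrow0$, $y_n\in\Sigma$, $y_n\le2y^*+1$ and $(y_n-y^*)/t_n\to z$ in $E$.

We write $\partial G=\{\alpha\in E^*:\alpha\le G^\circ\}$. We denote by $H^\circ$ and $\partial H$ Clarke's directional derivative and subdifferential of $H$ at $u^*$.

**Remark 4.1** The conditions on $G$ and $F$ hold in each of the following situations.

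(a) $E=H_0^1$, $G$ is Lipschitz near $y^*$ in $H_0^1$, and $F$ is $C^1$ on $H_0^1$.

(b) $y^*$ is arbitrary, $Y=\mathbb R^n$, and $G$ and the components of $F$ have the form $\int\Phi(x,y)\,dx$. Here $\Phi$ is measurable in $x$ and $C^1$ in $s\ge0$, with $\Phi(\cdot,0)\in L^1$ and $|\partial_s\Phi|\le C(1+s^p)$. Indeed, the integrands of the difference quotients are dominated by $Cw|y_n-y^*|/t_n$, which converges in $L^1$ by Lemma 2.1. An example is $\frac12\|y-y_d\|_2^2$ with $y_d\in L^\infty$.

The variational system of (1.1) is $Lz=v-u^*$. Not all of its solutions are tangent to the set of minimal pairs, and we select those that lie below a barrier.

Let $\mathcal V$ be the convex set of triples $(b,d,v)\in\mathcal S\times E\times U$ such that
$$d>0\ \text{a.e.},\qquad Ld\in W,\qquad Ld+v\ge\varepsilon w\ \text{ for some }\varepsilon>0 .$$
We always write $z=b-d$. Let $\mathcal V_0$ consist of the triples in $\mathcal V$ with $Lz=v-u^*$. If $(b,d,v)\in\mathcal V_0$ and $0<s\le1$, then
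$$(sb,\ sd,\ u^*+s(v-u^*))\in\mathcal V_0. \tag{4.1}$$

**Lemma 4.1** *Suppose that $u^*\not\equiv r$ or that $u^*$ is nondegenerate. For every $k$ in a neighborhood of $0$ in $W$ there is $(b,d,v)\in\mathcal V$ with $Lz-(v-u^*)=k$, and with $\|z\|_E$ bounded independently of $k$.*

**Proof:** Take $b=\kappa e-y^*$ with $\kappa>0$ small. If $u^*\not\equiv0$, then $b\le-y^*/2$, so $b\in\mathcal S$ in all cases. By (2.1) and Young's inequality $Ve\le\frac12+C(y^*)^p$,
$$Lb+u^*=\kappa(1-Ve)+(p-1)(y^*)^p\ge cw .$$
For small $k$, the function $m=Lb+u^*-k$ satisfies $m\ge cw/2$. In the degenerate case it also satisfies
$$\int(r-m)\phi=\int(r-u^*+k)\phi\ge\tfrac12\int(r-u^*)\phi>0 .$$
Lemma 2.2 gives $d$ and $v$ with $Ld+v=m$, and this triple has the required properties. ∎

**Lemma 4.2** *Fix finitely many triples in $\mathcal V_0$, and let $(b_\theta,d_\theta,v_\theta)$, $\theta\in\Theta$, be their convex combinations. For small $t>0$ there are controls $u_{t,\theta}\in U\cap\mathcal D$, with states $y_{t,\theta}$, such that:*

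(i) *$|u_{t,\theta}-u^*|\le rt$, $y_{t,\theta}\le2y^*+1$, and $\theta\mapsto y_{t,\theta}$ is continuous in $H_0^1$;*

(ii) *if $t_n\downarrow0$ and $\theta_n\to\theta$, then*
$$\frac{y_{t_n,\theta_n}-y^*}{t_n}\to z_\theta\ \text{ in }E,\qquad\frac{u_{t_n,\theta_n}-u^*}{t_n}\to v_\theta-u^*\ \text{ in }L^2 .$$

**Proof:** We omit the index $\theta$ where possible.

*Step 1: construction.* Let $\bar y=y^*+tb$. We have $Lb=Ld+v-u^*\ge\varepsilon w-u^*$, with $\varepsilon$ independent of $\theta$. By (2.3), for small $t$,
$$-\Delta\bar y-f(\bar y)=u^*+tLb-R(tb)\ge(1-t)u^*. \tag{4.2}$$
Let $\tau(s)=\min\{s^+,1\}$, and consider in $H_0^1$ the feedback system
$$-\Delta y=f(\min\{y,\bar y\})+u,\qquad u=(1-t)u^*+t\,v\,\tau\Big(\frac{\bar y-y}{t\,d}\Big). \tag{4.3}$$
The right side is continuous in $y$ and lies between $0$ and $Cw\in L^2$. So Schauder's theorem gives a solution $y\ge0$.

Since $u$ is nonincreasing in $y$, the difference $\xi$ of two solutions satisfies $\int|\nabla\xi|^2\le\int f'(\bar y)\xi^2$. Thus $\xi=0$ by (2.3). The solutions are bounded in $H^2$, so uniqueness and dominated convergence give continuity in $\theta$.

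Where $y>\bar y$ we have $u=(1-t)u^*$. Testing (4.2) and (4.3) with $(y-\bar y)^+$ therefore gives $y\le\bar y$. So $y$ solves (1.1) with the control $u\in U$, and it is stable by (2.3). By Theorem 2.1, $y=y(u)$. This proves (i).

*Step 2: a lower bound.* Put
$$z_t=\frac{y-y^*}t,\qquad R_t=\frac{R(tz_t)}t\in W,\qquad\tau_t=\tau\Big(1-\frac{z_t-z}d\Big).$$
Then $z_t\le b$ and
$$Lz_t=R_t+v\tau_t-u^*,\qquad L(z_t-z)=R_t-v(1-\tau_t). \tag{4.4}$$
Let $\xi=z_t-z$. Since $\tau_t=1$ on $\{\xi<0\}$, Lemma 2.1 gives
$$0\le\int R_t\,\xi^-=a(\xi,\xi^-)\le-a(\xi^-).$$
If $\xi^-\ne0$, then $u^*$ is degenerate, $\xi^->0$ a.e., and $R_t=0$. Strict convexity gives $y^*=y\le\bar y$. Then (2.3) makes $a$ coercive on $H_0^1$, which contradicts degeneracy. Hence
$$z\le z_t\le b .$$
In particular $|z_t|\le Z$ for a function $Z\in L^1(w\,dx)$ independent of $t$ and $\theta$.

*Step 3: convergence.* We work along $(t_n,\theta_n)$. Since $0\le y\le2y^*+1$, we have $0\le R_t\le CwZ$. Also $R_t\to0$ a.e., so $R_t\to0$ in $L^1$.

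On $\{z_t>0\}$ we have $R_t\le R(tb)/t=o(1)w$. Testing the first equation in (4.4) with $z_t$ therefore gives
$$a(z_t)\le o(1)\int wZ+\int(v\tau_t-u^*)z_t. \tag{4.5}$$
Thus $z_t$ is bounded in $E$. A subsequence converges weakly in $E$, strongly in $L^1$ and a.e. to $z_\theta+\xi$, with $\xi\ge0$. Passing to the limit in (4.4), we find
$$L\xi=-v_\theta\min\{1,\xi/d_\theta\}.$$
Testing with $\xi$ gives $a(\xi)=0$ and $v_\theta\xi=0$.

In the nondegenerate case this yields $\xi=0$. In the degenerate case $\xi$ is a multiple of $\phi$, and $Lz_\theta=v_\theta-u^*$ implies $\int v_\theta\phi=\int u^*\phi>0$. So again $\xi=0$.

Therefore $\tau_t\to1$ a.e., which proves the assertion about the controls. Finally, (4.5) gives
$$\limsup a(z_t)\le\int(v_\theta-u^*)z_\theta=a(z_\theta),$$
so the convergence in $E$ is strong. The limit does not depend on the subsequence. ∎

We can now state the main result. Recall that $\ell=0$ unless $L$ has a ground state in $H_0^1$.

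**Theorem 4.1** *Let $p>1$ and $r>0$. Let $(y^*,u^*)$ be optimal for (P), and let (H$_Q$) and (H$_J$) hold. Suppose that $u^*\not\equiv r$ or that $u^*$ is nondegenerate. Then there exist*
$$\lambda\in[-1,0],\quad q\in Y^*,\quad\mu\ge0,\quad\alpha\in\partial G,\quad\beta\in\partial H,\quad\Psi\in L^1(w\,dx)$$
*such that $|\lambda|+\|q\|=1$ and, with $g=\lambda\alpha-(F')^*q\in E^*$,*
$$\langle q,\gamma-F(y^*)\rangle\le0\qquad(\gamma\in Q), \tag{4.6}$$
$$\int\Psi\,L\eta=\langle g,\eta\rangle-\mu\,\ell(\eta)\qquad(\eta\in\mathcal T), \tag{4.7}$$
$$\int(\Psi+\lambda\beta)(v-u^*)\le0\qquad(v\in U). \tag{4.8}$$
*Moreover:*

(a) *If $u^*$ is nondegenerate, then $\Psi=\Psi_0-\zeta$. Here $\Psi_0\in E$ solves $a(\Psi_0,\cdot)=g$, while $\zeta\ge0$ and $\int\zeta L\eta=0$ for all $\eta\in\mathcal T$.*

(b) *If $u^*$ is degenerate, then $\langle g,\phi\rangle\ge0$.*

(c) *If $y^*$ is bounded, then $\Psi\in H_0^1$. In that case $\zeta=0$ in (a), and $\mu=\langle g,\phi\rangle/\ell(\phi)$ in (b).*

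If $Q=Y$, then (4.6) gives $q=0$, so $\lambda=-1$. The excluded case can occur only for $r=r^*$.

**Proof:** *Step 1: the multipliers $\lambda$ and $q$.* By Lemma 4.1, $\mathcal V_0\neq\emptyset$. Apply Lemma 3.2 to $Q_0=Q-F(y^*)$ and
$$\mathcal M=\big\{\big(G^\circ(z)+H^\circ(v-u^*),\,F'z\big):(b,d,v)\in\mathcal V_0\big\}.$$
Suppose that alternative (b) of that lemma holds, and apply Lemma 4.2 to the corresponding triples. The maps
$$\rho_t(\theta)=\frac{F(y_{t,\theta})-F(y^*)}t-F'z_\theta$$
are continuous. By (H$_J$) and compactness of $\Theta$, they tend to $0$ uniformly. So for small $t$ there is $\theta_t$ with
$$\sum_i(\theta_t)_i\,s_i\le-\varepsilon,\qquad F(y_{t,\theta_t})\in F(y^*)+tQ_0\subset Q .$$
Along a sequence $t\downarrow0$ with $\theta_t\to\theta$, hypothesis (H$_J$) and sublinearity give
$$\limsup\frac{J(y_{t,\theta_t},u_{t,\theta_t})-J(y^*,u^*)}t\le G^\circ(z_\theta)+H^\circ(v_\theta-u^*)\le-\varepsilon .$$
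This contradicts optimality.

Hence alternative (a) holds, and we normalize so that $\lambda_0+\|q\|=1$. Letting $s\to0$ in (4.1) gives (4.6). Taking $\gamma=0$ in (a) shows that the continuous sublinear functional
$$(z,h)\mapsto\lambda_0\big(G^\circ(z)+H^\circ(h)\big)+\langle q,F'z\rangle$$
is nonnegative on the convex set $\{(z,v-u^*):(b,d,v)\in\mathcal V_0\}$. By the Hahn–Banach sandwich theorem, it has a linear minorant that is nonnegative on this set. With $\lambda=-\lambda_0$, we obtain $\alpha\in\partial G$ and $\beta\in\partial H$ such that
$$\langle g,z\rangle+\lambda\int\beta(v-u^*)\le0\qquad\text{on }\mathcal V_0. \tag{4.9}$$

*Step 2: a multiplier in $W^*$.* For $k\in W$, let $\Gamma(k)$ be the supremum of the left side of (4.9) over the triples in $\mathcal V$ with $Lz-(v-u^*)=k$. The function $\Gamma$ is concave, and $\Gamma(0)\le0$. By Lemma 4.1 it is bounded below near $0$. It therefore has a supergradient $\tilde\Psi\in W^*$ at $0$, and
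$$\langle g,z\rangle+\lambda\int\beta(v-u^*)\le\tilde\Psi(Lz)-\tilde\Psi(v-u^*)\qquad\text{on }\mathcal V. \tag{4.10}$$

Consider a triple $(b,d,v)\in\mathcal T\times E\times U$ with
$$\ell(b)\le0,\qquad d\ge0,\qquad Ld\in W,\qquad Ld+v\ge0 .$$
Its proper convex combinations with a fixed element of $\mathcal V$ belong to $\mathcal V$. So (4.10) holds for it as well. We make three choices.

The triple $(0,0,v)$ gives
$$\tilde\Psi(v-u^*)+\lambda\int\beta(v-u^*)\le0\qquad(v\in U). \tag{4.11}$$
The triple $(\eta,0,u^*)$ shows that the linear functional $\eta\mapsto\tilde\Psi(L\eta)-\langle g,\eta\rangle$ is nonnegative on $\{\ell\le0\}$. Hence, for some $\mu\ge0$,
$$\tilde\Psi(L\eta)=\langle g,\eta\rangle-\mu\,\ell(\eta)\qquad(\eta\in\mathcal T). \tag{4.12}$$
The triple $(0,d,u^*)$ gives
$$\tilde\Psi(Ld)\le\langle g,d\rangle\qquad\text{if }0\le d\in E\text{ and }0\le Ld\in W. \tag{4.13}$$

*Step 3: the adjoint state is a function.* For a measurable set $B$, let $\eta_B=(-\Delta)^{-1}1_B$. By (4.12),
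$$\tilde\Psi(1_B)=\tilde\Psi(V\eta_B)+\langle g,\eta_B\rangle-\mu\,\ell(\eta_B).$$
As $|B|\to0$, we have $\eta_B\to0$ in $C^1(\bar\Omega)$, so each term on the right tends to $0$. Thus $B\mapsto\tilde\Psi(1_B)$ is countably additive and absolutely continuous. There is therefore $\Psi\in L^1$ with $\tilde\Psi(k)=\int\Psi k$ for all $k\in L^\infty$.

Taking $k=\min\{w,M\}\operatorname{sgn}\Psi$ and letting $M\to\infty$ gives $\Psi\in L^1(w\,dx)$. For $\eta\in\mathcal T$ we have $\|V\eta\,1_{\{y^*>M\}}\|_W\le C/M$, so $\tilde\Psi(V\eta)=\int\Psi V\eta$. Now (4.11) and (4.12) become (4.8) and (4.7).

*Step 4: the supplementary statements.* In the nondegenerate case, $a$ is an equivalent scalar product on $E$, so $\Psi_0$ exists. For $0\le k\in L^\infty$, let $d\in E$ solve $Ld=k$. Testing with $d^-$ gives $d\ge0$. By (4.13),
$$\int\Psi k\le\langle g,d\rangle=\int\Psi_0k .$$
So $\zeta=\Psi_0-\Psi\ge0$. Both $\Psi$ and $\Psi_0$ satisfy (4.7) with $\ell=0$, and (a) follows.

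Part (b) is (4.13) with $d=\phi$.

Finally, let $y^*$ be bounded. Then $V$ is bounded and $g\in H^{-1}$. In the degenerate case $\phi\in\mathcal T$, and $(y^*)^{p-2}\phi^2\le C(y^*)^p$ is bounded. Elliptic regularity, applied finitely many times to (4.7), gives $\Psi\in H_0^1$. In the nondegenerate case $\zeta\in\mathcal N=\{0\}$. In the degenerate case, take $\eta=\phi$ in (4.7). ∎

**Corollary 4.1** *Assume (1.2), as is the case for $p=\frac{N+2}{N-2}$, and let $(y^*,u^*)$ be optimal. Let $G$ and $H$ be proper, convex and lower semicontinuous on $L^2$, with subdifferentials locally bounded at $y^*$ and $u^*$. Let $F$ be $C^1$ on $H_0^1$, and let (H$_Q$) hold. Unless $u^*\equiv r=r^*$, there are $(\lambda,q)\ne0$ with $\lambda\in[-1,0]$, $\mu\ge0$, $\alpha\in\partial G(y^*)$, $\beta\in\partial H(u^*)$ and $\Psi\in H_0^1$ that satisfy (4.6), (4.8) and*
$$-\Delta\Psi=p(y^*)^{p-1}\Psi+\lambda\alpha-F'(y^*)^*q-\mu\,p(p-1)(y^*)^{p-2}\phi^2 .$$
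*The last term is present only if $u^*$ is degenerate. In particular it is absent when $r<r^*$.*

**Proof:** By Theorem 2.1 and Lemma 2.1, $y^*$ is bounded and $E=H_0^1$. A maximal monotone operator on a Hilbert space is locally bounded at a point of the closure of its domain only if that point is interior to the domain [18]. Hence $G$ and $H$ are Lipschitz in $L^2$ near $y^*$ and $u^*$. So (H$_J$) holds, with $G^\circ$ the directional derivative of $G$, and Theorem 4.1 applies. ∎

For $r<r^*$ the equation also shows that $(\lambda,\Psi)\ne0$ when $F'(y^*)^*$ is injective. With Lemma 3.1, this recovers all of [1, Theorem 4.1], without strict convexity of $Y^*$.

## 5 EXAMPLES

In all three examples $Q=Y=\mathbb R$ and $F=0$, so nontrivial multipliers have $q=0$ and $\lambda=-1$.

Under (1.2) the control $u\equiv r^*$ is degenerate. Otherwise $L:\mathcal T\to L^\infty$ would be invertible, and the implicit function theorem would give a larger constant in $\mathcal D$.

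**Example 5.1** *(The ground state term is needed.)* Assume (1.2) and $r\ge r^*$. Let $G(y)=-\int y$ and $H=0$. An optimal pair exists, and we claim that it is degenerate.

If $r=r^*$, monotonicity gives $u^*\equiv r^*$. If $r>r^*$ and $u^*$ were nondegenerate, Corollary 4.1 would give $L\Psi=1$, hence $\Psi>0$. Then (4.8) would force $u^*\equiv r$, which is not in $\mathcal D$.

Since $\int\phi>0$, the equation $L\Psi=1$ has no solution in $H_0^1$. Thus the optimality system of [1] fails for every $r\ge r^*$, and $r^*$ is the exact threshold for its validity. For $r>r^*$, Theorem 4.1 holds with $\mu=\int\phi/\ell(\phi)>0$.

**Example 5.2** *(The excluded case cannot be included.)* Assume (1.2). Let $u^*\equiv r=r^*$, $G(y)=\|y-y^*\|_2$ and $H(u)=\varepsilon\int u$.

For $u\in U$ put $h=r-u$ and $\xi=y^*-y(u)\in[0,y^*]$. Then $L\xi=h-R(-\xi)$. Since $\phi\le Cy^*$,
$$\int h\phi=\int R(-\xi)\phi\le C\int(y^*)^{p-2}\phi\,\xi^2\le C\|\xi\|_2^2 .$$
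We also have $\phi\ge c\delta$, and $\int h\le Cs+s^{-1}\int h\delta$ for every $s>0$. Therefore
$$\int h\le C\Big(\int h\phi\Big)^{1/2}\le C\|\xi\|_2 .$$
So $u^*$ is optimal for small $\varepsilon$. But with $\lambda=-1$, (4.7) implies $\Psi\in H_0^1$ and (4.8) implies $\Psi\ge\varepsilon$ a.e. These are incompatible.

**Example 5.3** *(The singular part is needed.)* Let $N=15$, $p=3$, and let $\Omega$ be the unit ball. With $c=\sqrt{12}$, the function $y_s=c/|x|$ satisfies $-\Delta y_s=y_s^3$. Put
$$y^*=\Phi(y_s),\qquad\Phi(s)=s-c^{-2}\big((2c-s)^+\big)^3,\qquad u^*=-\Delta y^*-(y^*)^3 .$$
We have $\Phi(c)=0$, $\Phi(s)\le s$, $\Phi'\ge1$ and $\Phi''\le0$. So $u^*$ is bounded, vanishes for $|x|\le\frac12$, and is positive for $\frac12<|x|<1$. Take $r>\|u^*\|_\infty$.

Since $V\le36|x|^{-2}$ and $36<(13/2)^2$, Hardy's inequality makes $a$ coercive on $H_0^1$. Thus $y^*=y(u^*)$ is unbounded, $u^*$ is nondegenerate, and $E=H_0^1$.

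Let $\zeta$ be the radial solution of $L\zeta=0$ in $\Omega\setminus\{0\}$ with $\zeta(1)=0$ and $\zeta'(1)=-1$. Near the origin, $\zeta=A|x|^{-9}+B|x|^{-4}$. Coercivity excludes a second zero of $\zeta$. It also excludes $A=0$, which would put $\zeta$ in $H_0^1$. Hence $\zeta>0$ and $\zeta\in L^1\setminus L^2$.

Let $v\in U\cap\mathcal D$ and $y=y(v)$. Then $L(y-y^*)\ge v-u^*$, and $y,y^*\in L^8$ by Theorem 2.1. Test with $\chi_\varepsilon\zeta$, where $\chi_\varepsilon$ is a standard cutoff that vanishes on $B_\varepsilon$ and equals $1$ outside $B_{2\varepsilon}$. This gives
$$\int(v-u^*)\chi_\varepsilon\zeta\le C\varepsilon^{-11}\int_{B_{2\varepsilon}}(y+y^*)\le C\varepsilon^{-11+105/8}\to0 .$$

Let $\zeta_1=\min\{\zeta,\max_{|x|\ge1/2}\zeta\}$. Then $\zeta_1=\zeta$ wherever $u^*>0$, so
$$\int\zeta_1(v-u^*)\le\int\zeta(v-u^*)\le0 .$$
Thus $u^*$ is optimal for $G=0$ and $H(u)=-\int\zeta_1u$.

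By (4.8), every adjoint state equals $-\zeta$ for $\frac12<|x|<1$. By (4.7) and unique continuation, $\Psi=-\zeta$ in $\Omega\setminus\{0\}$. So the adjoint state is not even in $L^2$, although $L$ is coercive and the cost is linear with a bounded coefficient.
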